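\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cB}{\overline{\mathbb{B}}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}

\title{On the Cellularity of Sublevel Sets in Invex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sublevel sets of an objective determine which solutions are separated by barriers. For continuously differentiable invex functions that are increasing at infinity, Thoma, Shen and He proved that these sets are connected. We characterize them exactly, and do so for locally Lipschitz functions. At intermediate levels they are topological balls, and a compact set occurs as a set of minima if and only if it is the intersection of a strictly nested sequence of smooth balls. Above the minimal level, contractibility persists without any growth assumption, under a sharp integral condition on the slope. We further prove that invexity survives maximization over an incave variable. It follows that the invex-incave minimax problems of the same authors always have a saddle point, and that their sets of saddle, minimax and maximin points are connected. This answers a question they left open.
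\end{abstract}

\section{Introduction}
\label{sec:intro}

Much of what makes a nonconvex problem tractable can be read off its sublevel sets $\{x: f(x)\le c\}$. A natural class in which to study them is that of \emph{invex} functions, whose stationary points are all global minimizers. Invexity alone does not prevent disconnected sublevel sets. However, \citet[Theorem~2]{TSH} showed with a mountain pass argument that all sublevel sets are connected if the invex function is $\cC^1$ and increasing at infinity.

This theorem leaves room both in its conclusion and in its hypotheses. It does not say which connected sets actually occur. It excludes nontrivial unbounded sublevel sets. It also excludes nonsmooth objectives, and with them the worst-case objective $\max_y f(x,y)$ of a minimax problem, which can have kinks even when $f$ has none. Whether the solution sets of invex-incave minimax problems are connected is posed as an open question by \citet[Section~3.1]{TSH}.

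In this work, we replace the mountain pass argument by shrinking a large round ball along a descent flow. This yields the following results, in every dimension.
\begin{itemize}
\item \emph{A stronger conclusion from weaker hypotheses} (Theorem~\ref{thm:main}). For locally Lipschitz invex functions satisfying a sharp slope condition, all sublevel sets above the infimum are contractible. If the function is increasing at infinity, the sublevel sets at intermediate levels are topological balls. The set of minima is then \emph{smoothly cellular}, that is, it has arbitrarily small neighborhoods that are smooth balls.
\item \emph{Exact converses} (Theorems~\ref{thm:sets} and~\ref{thm:functions}). Every smoothly cellular set is the set of minima of a coercive $\cC^\infty$ invex function. Smooth balls may be replaced by topological ones precisely when $n\neq4$. Smooth cellularity also characterizes uniform limits of invex functions, within the class of functions increasing at infinity.
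\item \emph{Worst-case objectives} (Theorems~\ref{thm:envelope} and~\ref{thm:minimax}). Under incavity, the convex hull in Danskin's formula is redundant. Hence Theorem~\ref{thm:main} applies to $\max_y f(x,y)$, and the open question has a positive answer with no additional assumption.
\end{itemize}

\paragraph{Related Work}
Besides \citet{TSH}, connectedness of the set of minima was obtained under the Palais--Smale condition by \citet{PS}. Finer results are known for smooth functions with a \emph{single} critical point. Their level sets are homotopy spheres \citep{Wilson}, and in the proper case they are squared norms of homeomorphisms \citep{GSW,KS}. The proof of Theorem~\ref{thm:main}(iv) follows the scheme of these works. \citet{BCR} and \citet{Sontag} obtain smooth normal forms with nonisolated minima for $\cC^\infty$ functions satisfying Polyak--\L{}ojasiewicz (PL) type inequalities. There the minima form a manifold, which is far from true under invexity.

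In dynamical systems, \citet{Garay} identified cellularity as the characteristic property of global attractors. The closest predecessor of Theorem~\ref{thm:sets} is \citet[Lemma~3.2]{PRS}. For $n\ge7$ and finite $r$, they realize every cellular subset of $\R^n$ as the zero set and critical set of a proper nonnegative $\cC^r$ function. We borrow from them the idea of flattening a function near its zero set. The deformation technique we use is classical, and in the Lipschitz setting it is due to \citet{Chang}. Our slope condition is a form of the weighted Palais--Smale conditions of \citet{Cerami} and \citet{Zhong}.

Envelope formulas without a convex hull are known under concavity or a PL condition in the inner variable \citep{GYZ,Nouiehed}. The use of acyclic best responses goes back to \citet{EM} and \citet{Debreu}, who work on compact spaces, and the idea that acyclicity can force convexity goes back to \citet{Aumann}. To our knowledge, the characterizations in all dimensions, the envelope formula under incavity and its minimax consequences are new.

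\section{Cellular Sublevel Sets of Invex Functions}
\label{sec:sublevel}

Let $f:\R^n\to\R$ be locally Lipschitz, with Clarke subdifferential $\partial f$. We use the following standard facts \citep[Chapter~2]{Clarke83}. The map $\partial f$ is upper semicontinuous with nonempty, compact, convex values, and it equals $\{\nabla f\}$ if $f\in\cC^1$. We have $0\in\partial f(x)$ at every local minimum or maximum. Along a $\cC^1$ curve $\gamma$,
\begin{equation}
\label{eq:chain}
(f\circ\gamma)'(t)\le\max_{p\in\partial f(\gamma(t))}\langle p,\gamma'(t)\rangle\qquad\text{for almost every }t.
\end{equation}

\begin{definition}[Invexity, cf.\ \citealp{Reiland}]
A locally Lipschitz function $f$ is \emph{invex} if every $x$ with $0\in\partial f(x)$ is a global minimizer. It is \emph{incave} if $-f$ is invex.
\end{definition}

We write $f^*=\inf f$ and $f^\infty=\sup f$, both possibly infinite, and
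\[
L^-_c=\{f\le c\},\qquad U_c=\{f<c\},\qquad P=\{f=f^*\}.
\]
The open ball of radius $r$ about the origin is $\B_r$, with $\B_\infty=\R^n$, and $S^n=\R^n\cup\{\infty\}$ is the standard smooth sphere. Smooth maps and diffeomorphisms are $\cC^\infty$.

A continuous $f$ is \emph{increasing at infinity} if $L^-_{f(x)}$ is compact for every $x$. Equivalently, $f^\infty$ is not attained and $L^-_c$ is compact for all $c<f^\infty$. It is \emph{decreasing at infinity} if $-f$ is increasing at infinity. We work with a weaker requirement, which only limits how fast the slope $s(x)=\min\{\|p\|:p\in\partial f(x)\}$ may decay.

\begin{definition}[Slope Condition]
For $f^*<a<b<f^\infty$ and $r\ge0$, let
\[
m_{a,b}(r)=\inf\bigl(\{1\}\cup\{s(x):\|x\|\le r,\ a\le f(x)\le b\}\bigr).
\]
We say that $f$ satisfies the \emph{slope condition} if $\int_0^\infty m_{a,b}(r)\,dr=\infty$ for all such $a,b$.
\end{definition}

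Since $m_{a,b}$ is nonincreasing and at most $1$, the condition forces $m_{a,b}>0$. Every invex function that is increasing at infinity satisfies it, because $s$ is lower semicontinuous and positive on the compact set $\{a\le f\le b\}$. So does every function with $s^\alpha\ge\mu(f-f^*)$ for some $\alpha,\mu>0$, whether or not its set of minima is bounded.

\begin{definition}[Cellularity]
A \emph{cell} in $\R^n$ or $S^n$ is the image of $\cB_1\subset\R^n$ under a topological embedding. A \emph{smooth ball} is its image under a smooth embedding. A nonempty compact set $K\subset\R^n$ is \emph{cellular} (resp.\ \emph{smoothly cellular}) if every open neighborhood of $K$ contains a cell (resp.\ a smooth ball) $B$ with $K\subset\inte B$.
\end{definition}

A cellular set is a nested intersection of cells. By continuity of \v{C}ech cohomology, it is therefore \emph{acyclic}, meaning that it has the rational \v{C}ech cohomology of a point. Acyclic sets are connected.

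We rely on two tools. The first is a classical result saying that all smooth balls are interchangeable.

\begin{theorem}[Disc Theorem, \citealp{Palais}; {\citealp[Theorem~8.3.1]{Hirsch}}]
\label{thm:disc}
Let $M$ be a connected oriented smooth $n$-manifold without boundary, and let $e_0,e_1:\cB_1\to M$ be orientation-preserving smooth embeddings of the $n$-ball. Then $\Theta\circ e_0=e_1$ for some diffeomorphism $\Theta$ of $M$ that is the identity outside a compact set.
\end{theorem}

The second is a descent flow, constructed in Appendix~\ref{app:aux}. The flow is smooth even when $f$ is not.

\begin{lemma}[Descent Flow]
\label{lem:flow}
Let $f$ be locally Lipschitz and invex, and let $f^*<a<a'\le b'<b<f^\infty$. There is a smooth flow $(\phi_t)_{t\in\R}$ on $\R^n$ of speed at most $1$ that fixes $L^-_a$ pointwise and along which $f$ is nonincreasing. Moreover, if $T\ge0$, $f(x)\le b'$ and $f(\phi_T(x))\ge a'$, then
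\begin{equation}
\label{eq:budget}
\int_0^T m_{a,b}(\|\phi_t(x)\|+1)\,dt\le2(b'-a').
\end{equation}
\end{lemma}

The idea behind our main result is to enclose a compact part of a sublevel set in a large round ball and let the ball flow. By \eqref{eq:budget}, the whole ball sinks below the desired level in finite time. It is still a smooth ball, and the enclosed part has not moved.

\begin{theorem}
\label{thm:main}
Let $f:\R^n\to\R$ be a nonconstant, locally Lipschitz, invex function that satisfies the slope condition.
\begin{enumerate}[label=(\roman*)]
\item For every $c>f^*$, the set $U_c$ is diffeomorphic to $\R^n$ and $L^-_c$ is contractible.
\item $f$ is increasing at infinity if and only if $P$ is nonempty and bounded.
\end{enumerate}
If $f$ is increasing at infinity, then in addition:
\begin{enumerate}[label=(\roman*),start=3]
\item $L^-_c$ is smoothly cellular for every $c\in[f^*,f^\infty)$. In particular, so is $P$.
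\item For every $c\in(f^*,f^\infty)$, the set $L^-_c$ is a cell and $\{f=c\}$ is homeomorphic to $S^{n-1}$. Moreover, $f=f^*+\|h\|^2$ for a continuous map $h:\R^n\to\R^n$ that takes $\R^n\setminus P$ homeomorphically onto $\B_R\setminus\{0\}$, where $R=\sqrt{f^\infty-f^*}$.
\end{enumerate}
\end{theorem}

Part (iii) already contains Theorem~2 of \citet{TSH}. The proof uses Lemmas~\ref{lem:field} and~\ref{lem:nested} and the classical results (T1) and (T2), all stated in Appendix~\ref{app:aux}.

\begin{proof}
A maximizer of $f$ would be stationary and hence a minimizer. As $f$ is nonconstant, $f^\infty$ is not attained, and $U_c=L^-_c=\R^n$ for $c\ge f^\infty$. For $f^*<c<f^\infty$, we first claim:
\begin{equation}
\label{eq:engulf}
\text{every compact }C\subset U_c\text{ lies in the interior of a smooth ball }B\subset U_c.
\end{equation}
We may assume $C\ne\emptyset$. Choose $\rho$ with $C\subset\B_\rho$, and levels with $\max_Cf<a<a'<c$ and $\max\{c,\max_{\cB_\rho}f\}\le b'<b<f^\infty$. Take the flow of Lemma~\ref{lem:flow}. By the slope condition, there is a $T$ with
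\[
\int_0^Tm_{a,b}(\rho+t+1)\,dt>2(b'-a').
\]
For $x\in\cB_\rho$ we have $\|\phi_t(x)\|\le\rho+t$. Thus \eqref{eq:budget} fails, and so $f(\phi_T(x))<a'$. Hence $B=\phi_T(\cB_\rho)$ is a smooth ball in $U_c$, and $C=\phi_T(C)\subset\inte B$. This proves \eqref{eq:engulf}.

\emph{(i)} Let $f^*<c<f^\infty$. Applying \eqref{eq:engulf} repeatedly to a compact exhaustion of $U_c$, we write $U_c=\bigcup_kB_k$ with smooth balls $B_k\subset\inte B_{k+1}$. By Lemma~\ref{lem:nested}(a), $U_c$ is diffeomorphic to $\R^n$. Next, take a flow from Lemma~\ref{lem:flow} with $a'=b'=c$. For $t\ge0$ it maps $L^-_c$ into itself, and \eqref{eq:budget} together with $m_{a,b}>0$ gives $\phi_1(L^-_c)\subset U_c$. The identity of $L^-_c$ is thus homotopic to a map into the contractible subset $U_c$. Hence $L^-_c$ is contractible.

\emph{(ii)} If $f$ is increasing at infinity, then $P$ is nonempty and compact. Conversely, let $\emptyset\neq P\subset\B_\rho$ and choose $f^*<a<a'<\min_{\|x\|=\rho}f(x)$. By (i), $L^-_{a'}$ is connected. It meets $\B_\rho$ and avoids its boundary, so $L^-_{a'}\subset\B_\rho$.

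Fix any $a'<b'<b<f^\infty$ and a corresponding flow, and let $a'<f(x)\le b'$. Since $\|\phi_t(x)\|\le\|x\|+t$, inequality \eqref{eq:budget} and the slope condition show that $f(\phi_T(x))=a'$ for some $T>0$. Then $\|\phi_t(x)\|\le\rho+T-t$ on $[0,T]$, so
\[
\int_0^Tm_{a,b}(\rho+u+1)\,du\le2(b'-a').
\]
This bounds $T$, and hence $\|x\|\le\rho+T$, independently of $x$. Thus $L^-_{b'}$ is compact.

\emph{(iii)} The set $L^-_c$ is the nested intersection of the compact sets $L^-_{c'}$ with $c<c'<f^\infty$. Any open neighborhood of $L^-_c$ therefore contains some $U_{c'}$. Now apply \eqref{eq:engulf} to $L^-_c\subset U_{c'}$.

\emph{(iv)} Let $I=(f^*,f^\infty)$ and $\Omega=\R^n\setminus P$. Let $V$ be the vector field on $\Omega$ from Lemma~\ref{lem:field}, with local flow $\psi_t$. The function $x\mapsto\max_{p\in\partial f(x)}\langle p,V(x)\rangle$ is negative and upper semicontinuous. By \eqref{eq:chain}, $f$ therefore decreases along trajectories at a uniformly positive rate within each compact band $\{a\le f\le b\}$, $a,b\in I$. A maximal trajectory must then leave every such band in both time directions, so it takes each value of $I$ exactly once.

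Let $\tau(x,c)$ be the time at which the trajectory of $x$ takes the value $c$. This function is continuous on $\Omega\times I$. Indeed, for fixed $t=\tau(x,c)$ and small $\epsilon>0$, the inequalities $f(\psi_{t-\epsilon}(x))>c>f(\psi_{t+\epsilon}(x))$ persist under small changes of $(x,c)$. Fix $c\in I$ and put $\Sigma=\{f=c\}$ and $\pi(x)=\psi_{\tau(x,c)}(x)$. Then
\begin{equation}
\label{eq:product}
(\pi,f):\Omega\to\Sigma\times I
\end{equation}
is a homeomorphism, with inverse $(z,c')\mapsto\psi_{\tau(z,c')}(z)$.

In local coordinates $(u,t)\in\R^{n-1}\times\R$ centered at a point of $\Sigma$ in which $V=\partial/\partial t$, the set $\Sigma$ is the graph of the continuous function $u\mapsto\tau((u,0),c)$. So $\Sigma$ is a compact topological $(n-1)$-manifold without boundary. By (iii) and Lemma~\ref{lem:nested}(b), $\Omega$ is diffeomorphic to $\R^n\setminus\{0\}$. By \eqref{eq:product}, $\Sigma$ is then homotopy equivalent to $S^{n-1}$, and (T1) gives a homeomorphism $\sigma$ from $\Sigma$ onto the unit sphere of $\R^n$. The required map is $h=\sqrt{f-f^*}\,(\sigma\circ\pi)$ on $\Omega$ and $h=0$ on $P$.

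It remains to see that $L^-_c$ is a cell. For $n=1$ it is a compact interval with nonempty interior. For $n\ge2$, \eqref{eq:product} shows that (T2) applies to $\Sigma$. The two components of $S^n\setminus\Sigma$ must be the disjoint nonempty open sets $U_c$ and $S^n\setminus L^-_c$. Hence the closure of $U_c$ is a cell, and by \eqref{eq:product} this closure is $L^-_c$.
\end{proof}

The hypotheses are sharp in three respects. The first two examples below are variations of Figure~1 of \citet{TSH}. The third uses that level sets of a merely differentiable function can branch at a nonstationary point, a phenomenon studied by \citet{Elekes}.

\begin{prop}[Sharpness]
\label{prop:sharp}
Let $n\ge2$.
\begin{enumerate}[label=(\alph*)]
\item Let $w:[0,\infty)\to(0,1]$ be nonincreasing and integrable. There is a smooth invex $f$ on $\R^n$ with $f^*=0$ such that each $m_{a,b}$ is at least a positive multiple of $w$, and $L^-_c$ is disconnected for all $c\in[0,1]$.
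\item There is a smooth invex $f$ on $\R^n$ that satisfies the slope condition and has a disconnected set of minima. Thus part (i) does not extend to $c=f^*$.
\item There is a coercive, locally Lipschitz, everywhere differentiable function on $\R^2$ whose gradient vanishes at exactly two points, both global minimizers. Thus $\partial f$ cannot be replaced by the classical gradient.
\end{enumerate}
\end{prop}

We next show that nothing beyond smooth cellularity can be said about the set of minima.

\begin{theorem}[Characterization of Sublevel Sets]
\label{thm:sets}
For a nonempty compact set $K\subset\R^n$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $K$ is a sublevel set of a locally Lipschitz invex function that is increasing at infinity.
\item $K$ is smoothly cellular.
\item $K$ is the set of minima of a coercive $\cC^\infty$ invex function.
\item $S^n\setminus K$ is diffeomorphic to $\R^n$.
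\end{enumerate}
For $n\ne4$, these conditions hold if and only if $K$ is cellular. For $n=4$, there is a cellular set for which they fail.
\end{theorem}

\begin{rem}
By the Riemann mapping theorem, every nonempty compact connected subset of $\R^2$ with connected complement satisfies (d). The closed topologist's sine curve is such a set. The minima of a smooth coercive invex function therefore need not be path-connected, although all higher sublevel sets are cells.
\end{rem}

There is also a converse for functions. It shows that smooth cellularity is exactly the part of invexity that survives uniform limits. It also shows that every invex function increasing at infinity is uniformly close to a convex quadratic in suitable smooth coordinates.

\begin{theorem}[Characterization of Uniform Limits]
\label{thm:functions}
Let $f:\R^n\to\R$ be continuous and increasing at infinity, and let $R=\sqrt{f^\infty-f^*}$. The following are equivalent.
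\begin{enumerate}[label=(\alph*)]
\item $f$ is a uniform limit on $\R^n$ of locally Lipschitz invex functions that are increasing at infinity.
\item $L^-_c$ is smoothly cellular for every $c\in[f^*,f^\infty)$.
\item For every $\epsilon>0$, there is a diffeomorphism $\Phi:\R^n\to\B_R$ such that $\bigl|f-f^*-\|\Phi\|^2\bigr|\le\epsilon$ on $\R^n$.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:sharp} and both characterizations are proved in Appendix~\ref{app:proofs}.

\section{Solution Sets in Invex-Incave Minimax Optimization}
\label{sec:minimax}

We now turn to the problem $\min_x\max_yf(x,y)$, under the standing assumption of \citet[Assumption~1]{TSH}.

\begin{assum}
\label{assum:minimax}
The function $f$ belongs to $\cC^1(\R^{n_x}\times\R^{n_y})$. Each $f(\cdot,y)$ is invex and increasing at infinity, and each $f(x,\cdot)$ is incave and decreasing at infinity.
\end{assum}

\noindent We keep their notation:
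\begin{itemize}
\item $F(x)=\max_yf(x,y)$ and $G(y)=\min_xf(x,y)$, with optimal sets $X=\arg\min F$ and $Y=\arg\max G$.
\item $\BR_y(x)=\arg\max_yf(x,y)$ and $\BR_x(y)=\arg\min_xf(x,y)$.
\end{itemize}

\begin{definition}[Solution Concepts]
The sets of \emph{minimax points}, \emph{maximin points} and \emph{saddle points} are, respectively,
\begin{align*}
\underline M&=\{(x,y):x\in X,\ y\in\BR_y(x)\},\\
\overline M&=\{(x,y):y\in Y,\ x\in\BR_x(y)\},\\
E&=\{(x,y):x\in\BR_x(y),\ y\in\BR_y(x)\}.
\end{align*}
\end{definition}

\citet{TSH} ask whether these three sets are connected. They prove that $\underline M\cup\overline M$ is connected when $E\neq\emptyset$. They obtain connectedness of the individual sets under inner Lipschitz or H\"older conditions on the best responses, which force $E=\underline M=\overline M$. This equality does not hold in general.

\begin{example}
The function $f(x,y)=x^2+xy-\max(|y|-1,0)^2$ satisfies Assumption~\ref{assum:minimax}, and $F(x)=|x|+\frac54x^2$. Here $\underline M=\{0\}\times[-1,1]$, whereas $E=\{(0,0)\}$. Note that $F$ is not differentiable at its minimizer.
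\end{example}

Our approach is to apply Theorem~\ref{thm:main} to $F$ itself. The difficulty is that Danskin's formula describes $\partial F(x)$ as the \emph{convex hull} of the gradients $\nabla_xf(x,y)$, $y\in\BR_y(x)$. Invexity says nothing about a point where only an average of these gradients vanishes. The next result removes this difficulty, although $\BR_y(x)$ need not be convex and $\nabla_xf(x,\cdot)$ need not be affine.

\begin{theorem}[Envelope Formula without Convex Hull]
\label{thm:envelope}
Let $f\in\cC^1(\R^{n_x}\times\R^{n_y})$, and let each $f(x,\cdot)$ be incave and decreasing at infinity. Then $\BR_y$ is locally bounded with closed graph, $F$ is locally Lipschitz, and for every $x$,
\[
\partial F(x)=\{\nabla_xf(x,y):y\in\BR_y(x)\}.
\]
In particular, the set on the right is convex.
\end{theorem}

The proof is in Appendix~\ref{app:envelope}. Informally, suppose that $0$ lies in the convex hull of the gradients but is not one of them. As $x'$ runs over a small sphere around $x$, the gradients at the best responses to $x'$ never point straight inward, so they wind around the origin. Since the best response sets are acyclic by Theorem~\ref{thm:main}, the winding forces a vanishing gradient inside the sphere. Shrinking the sphere gives a contradiction.

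\begin{theorem}
\label{thm:minimax}
Under Assumption~\ref{assum:minimax}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $F$ and $-G$ are locally Lipschitz, invex and increasing at infinity. Hence all conclusions of Theorem~\ref{thm:main} hold for them.
\item A saddle point exists, and $E=X\times Y$. The sets $X$, $Y$ and $E$ are smoothly cellular.
\item $\underline M$ and $\overline M$ are compact and acyclic.
\end{enumerate}
In particular, $E$, $\underline M$ and $\overline M$ are nonempty and connected. Conversely, every product $K_1\times K_2$ of smoothly cellular sets $K_1\subset\R^{n_x}$ and $K_2\subset\R^{n_y}$ is the set of saddle points of a smooth function satisfying Assumption~\ref{assum:minimax}.
\end{theorem}

\begin{proof}
The statements on $G$, $Y$ and $\overline M$ follow from those on $F$, $X$ and $\underline M$ by passing to $(y,x)\mapsto-f(x,y)$.

\emph{(i)} For $y\in\BR_y(x)$, the closed set $\{F\le F(x)\}$ lies in the compact set $\{f(\cdot,y)\le f(x,y)\}$. So $F$ is increasing at infinity. Now let $0\in\partial F(x)$. By Theorem~\ref{thm:envelope}, $\nabla_xf(x,y)=0$ for some $y\in\BR_y(x)$. Invexity of $f(\cdot,y)$ gives $x\in\BR_x(y)$, and therefore
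\[
F(x')\ge f(x',y)\ge f(x,y)=F(x)\qquad\text{for all }x'.
\]
Thus $F$ is invex.

\emph{(ii)} By (i), $X$ and $Y$ are nonempty and smoothly cellular. For $x\in X$ we have $0\in\partial F(x)$, so the argument above yields a saddle point $(x,y)$. In general $G(y)\le f(x,y)\le F(x)$, with equality throughout exactly on $E$. Since $E\ne\emptyset$, it follows that $\min F=\max G$ and $E=X\times Y$.

Given smoothly cellular sets $K_1,K_2$, Theorem~\ref{thm:sets} provides smooth coercive invex functions $g_1,g_2$ with these sets of minima. The function $g_1(x)+g_2(y)$ is coercive and invex with set of minima $K_1\times K_2$, so this product is smoothly cellular. In particular, $E$ is. The function $g_1(x)-g_2(y)$ proves the converse statement.

\emph{(iii)} The set $\underline M$ is the graph of $\BR_y$ over the compact set $X$, so it is compact by Theorem~\ref{thm:envelope}. The projection $\underline M\to X$ is onto, and both $X$ and the fibers $\BR_y(x)$ are acyclic by Theorem~\ref{thm:main}(iii). By the Vietoris--Begle theorem (T4), $\underline M$ is acyclic.
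\end{proof}

\section{Conclusion}

For invex functions that are increasing at infinity, connectedness of the sublevel sets is a consequence of smooth cellularity, and this stronger property describes the possible sublevel sets exactly. It requires only local Lipschitz continuity. Combined with an envelope formula free of convex hulls, this carries the theory over to worst-case objectives and settles the existence and connectedness of solutions in invex-incave minimax problems.

Our arguments are qualitative. They give no control on the conditioning of the coordinates in Theorem~\ref{thm:functions}, and finding assumptions that provide such control would be a natural step towards algorithms.

\appendix

\section{Proofs}
\label{app:proofs}

We prove Theorems~\ref{thm:sets}, \ref{thm:functions} and~\ref{thm:envelope} in turn, and then verify the examples of Proposition~\ref{prop:sharp}. Appendix~\ref{app:aux} states the classical results (T1)--(T5) and proves the lemmas, none of which depends on Theorem~\ref{thm:main}.

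\subsection{Proof of Theorem~\ref{thm:sets}}

\begin{proof}
The implication (c)$\Rightarrow$(a) is immediate. A nonempty compact sublevel set has its level in $[f^*,f^\infty)$, so (a)$\Rightarrow$(b) is Theorem~\ref{thm:main}(iii).

\emph{(b)$\Rightarrow$(c).} Take $h$ from Lemma~\ref{lem:nested}(b) and let $q=\|h\|$. This function is continuous and coercive with zero set $K$, and it is smooth with nonzero gradient off $K$. Let $\beta(t)=te^{-1/t}$ for $t>0$ and $\beta(t)=0$ otherwise. For $k\ge1$, the function $g_k=\beta(q-1/k)$ vanishes near $K$ and is therefore smooth on $\R^n$.

Choose $\epsilon_k>0$ such that all partial derivatives of $\epsilon_kg_k$ of orders $0,\dots,k$ are bounded by $2^{-k}$ on $\cB_k$. Then $g=\sum_k\epsilon_kg_k$ is smooth and nonnegative with zero set $K$. It is coercive because $g\ge\epsilon_1g_1$. Off $K$ we have
\[
\nabla g=\Bigl(\sum_k\epsilon_k\beta'(q-1/k)\Bigr)\nabla q\ne0,
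\]
since all summands are nonnegative and those with $1/k<q$ are positive. So $g$ is invex.

\emph{(b)$\Rightarrow$(d).} The same map $h$ is the identity near $\infty$. It thus extends to a diffeomorphism from $S^n\setminus K$ onto $S^n\setminus\{0\}$, which is diffeomorphic to $\R^n$.

\emph{(d)$\Rightarrow$(b).} Let $N\subset\R^n$ be an open neighborhood of $K$. By (d), the compact set $S^n\setminus N$ lies in the interior of a smooth ball $D\subset S^n\setminus K$. By Theorem~\ref{thm:disc}, a diffeomorphism of $S^n$ takes $D$ to a hemisphere. Hence $S^n\setminus\inte D$ is a smooth ball. It lies in $N$ and has $K$ in its interior.

\emph{The case $n\ne4$.} Smoothly cellular sets are cellular. Conversely, let $K$ be cellular, let $N$ be an open neighborhood of $K$, and let $C\subset N$ be a cell with $K\subset\inte C$. By invariance of domain, $\inte C$ is homeomorphic to $\R^n$, and by (T3) it is diffeomorphic to $\R^n$. The compact set $K$ therefore lies in the interior of a smooth ball contained in $\inte C$.

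\emph{The case $n=4$.} By (T3), there is an open set $Z\subset S^4$ that is homeomorphic but not diffeomorphic to $\R^4$. After a rotation, $\infty\in Z$. Then $K=S^4\setminus Z$ is a nonempty compact subset of $\R^4$ that violates (d). Let $N\subset\R^4$ be an open neighborhood of $K$, and let $e:\R^4\to Z$ be a homeomorphism. For large $r$ we have $S^4\setminus N\subset e(\B_r)$. Applying (T2) to the restriction of $e$ to a shell around $\partial\B_r$ shows that $S^4\setminus e(\B_r)$ is a cell. It lies in $N$ and has $K$ in its interior, so $K$ is cellular.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:functions}}

\begin{proof}
\emph{(a)$\Rightarrow$(b).} Let $c\in[f^*,f^\infty)$ and let $N$ be an open neighborhood of $L^-_c$. For small $\epsilon>0$, the set $L^-_{c+2\epsilon}$ is compact and contained in $N$. Take an approximating function $g$ with $|f-g|\le\epsilon$. Then
\[
L^-_c\subset\{g\le c+\epsilon\}\subset L^-_{c+2\epsilon}\subset N.
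\]
The set $\{g\le c+\epsilon\}$ is nonempty and compact, so it is smoothly cellular by Theorem~\ref{thm:main}(iii). Hence some smooth ball in $N$ has $L^-_c$ in its interior.

\emph{(b)$\Rightarrow$(c).} Choose levels $f^*=c_0<c_1<\dots$ tending to $f^\infty$ with $c_k-c_{k-1}\le\epsilon/2$. For $k\ge1$, choose a smooth ball $B_k\subset U_{c_k}$ with $L^-_{c_{k-1}}\subset\inte B_k$. Then $B_k\subset\inte B_{k+1}$, and $\bigcup_kB_k=\R^n$ because $f^\infty$ is not attained. Lemma~\ref{lem:nested}(a) with $r_k=\sqrt{c_k-f^*}$ gives a diffeomorphism $\Phi:\R^n\to\B_R$ with $\Phi(B_k)=\cB_{r_k}$. Given $x$, let $k$ be the least index with $x\in B_k$. Both $f(x)$ and $f^*+\|\Phi(x)\|^2$ lie in $[c_{\max(k-2,0)},c_k]$, an interval of length at most $\epsilon$.

\emph{(c)$\Rightarrow$(a).} The function $f^*+\|\Phi\|^2$ is smooth and increasing at infinity. Its only stationary point is its minimizer $\Phi^{-1}(0)$.
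\end{proof}

\subsection{Proof of Theorem~\ref{thm:envelope}}
\label{app:envelope}

\begin{proof}
All claims are local in $x$, so after a translation we may work near $x=0$. By Theorem~\ref{thm:main}(iii), every $\BR_y(x)$ is nonempty, compact and acyclic, and all superlevel sets of $f(x,\cdot)$ are connected.

\emph{Local boundedness.} We argue as in the proof of outer semicontinuity of best responses by \citet{TSH}. Fix $y_0\in\BR_y(0)$ and $\rho$ with $\BR_y(0)\subset\B_\rho$. The inequality $\max_{\|y\|=\rho}f(x,y)<f(x,y_0)$ holds at $x=0$, and hence for all $x$ near $0$. For these $x$, the connected set $\{y:f(x,y)\ge f(x,y_0)\}$ contains $y_0$ and avoids $\partial\B_\rho$. Therefore $\BR_y(x)\subset\B_\rho$ and $F(x)=\max_{\|y\|\le\rho}f(x,y)$. By (T5), $F$ is locally Lipschitz and
\[
\partial F(0)=\conv D,\qquad\text{where }D=\{\nabla_xf(0,y):y\in\BR_y(0)\}.
\]
The graph $\{(x,y):f(x,y)=F(x)\}$ of $\BR_y$ is closed. So for small $r>0$, the sets
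\[
\Gamma_r=\{(x,y):\|x\|\le r,\ y\in\BR_y(x)\},\qquad\Sigma_r=\{(x,y)\in\Gamma_r:\|x\|=r\}
\]
are compact.

Suppose for contradiction that there is a $p\in(\conv D)\setminus D$. Replacing $f$ by $f-\langle p,x\rangle$ changes neither the hypotheses nor $\BR_y$, so we may assume $p=0$. Write $g=\nabla_xf$. Since $0\notin D$, compactness shows that $g$ has no zero on $\Gamma_r$ for small $r$.

\emph{The gradient never points straight inward.} We claim that, for all small $r>0$,
\begin{equation}
\label{eq:noantipode}
\frac{g(x,y)}{\|g(x,y)\|}\ne-\frac xr\qquad\text{for all }(x,y)\in\Sigma_r.
\end{equation}
Otherwise, equality holds at points $(x_k,y_k)\in\Sigma_{r_k}$ with $r_k\to0$. Along a subsequence, $y_k\to\bar y\in\BR_y(0)$, and thus
\[
\frac{x_k}{r_k}\to v:=-\frac{g(0,\bar y)}{\|g(0,\bar y)\|}.
\]
Because $0\in\conv D$, there is a $y'\in\BR_y(0)$ with $\langle g(0,y'),v\rangle\ge0$. The optimality of $y'$ at $0$ and of $y_k$ at $x_k$ gives
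\[
f(x_k,y')-f(0,y')\le F(x_k)-F(0)\le f(x_k,y_k)-f(0,y_k).
\]
Divide by $r_k$ and let $k\to\infty$. The mean value theorem and the continuity of $g$ yield
\[
0\le\langle g(0,y'),v\rangle\le\langle g(0,\bar y),v\rangle=-\|g(0,\bar y)\|<0.
\]
This contradiction proves \eqref{eq:noantipode}.

\emph{The topological obstruction.} Fix a small $r$ as above, and let $S$ be the unit sphere of $\R^{n_x}$. Consider the maps $\pi,\nu:\Sigma_r\to S$ given by $\pi(x,y)=x/r$ and $\nu=g/\|g\|$. By \eqref{eq:noantipode}, $(1-t)\pi+t\nu$ does not vanish for $t\in[0,1]$. Normalizing it shows that $\pi$ and $\nu$ are homotopic, so they induce the same map on reduced rational \v{C}ech cohomology.

The map $\pi$ is onto with acyclic fibers, so by (T4) it induces an isomorphism. Applying (T4) to the projection $\Gamma_r\to\cB_r$ shows that $\Gamma_r$ is acyclic. As $\nu$ extends continuously to $\Gamma_r$, it induces the zero map. This is impossible, because the reduced cohomology of $S$ in degree $n_x-1$ is $\mathbb{Q}$. Hence $\conv D=D$.
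\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
\emph{(a)} Convolve $t\mapsto w(\max(|t|-1,0))$ with a smooth probability density supported in $[-1,1]$. The result is a smooth integrable function $\tilde w$ on $\R$ with $\tilde w(t)\ge w(|t|)>0$. Let
\[
u(t)=1+\int_{-\infty}^t\tilde w,\qquad u_\infty=\sup u<\infty,\qquad f(x)=u(x_1)(x_2^2-1)^2.
\]
If $f(x)\ge a>0$, then $\partial_1f(x)=\tilde w(x_1)f(x)/u(x_1)\ge(a/u_\infty)\,w(\|x\|)$. So $f$ is invex, and $m_{a,b}\ge\min(1,a/u_\infty)\,w$. For $c\in[0,1]$, the set $L^-_c$ contains both hyperplanes $x_2=\pm1$ and avoids the hyperplane $x_2=0$, on which $f>1$.

\emph{(b)} For $f(x)=e^{x_1}(x_2^2-1)^2$ we have $\partial_1f=f$. So $f$ is invex and $m_{a,b}\ge\min(1,a)$. Its set of minima is $\{x_2=\pm1\}$.

\emph{(c)} Identify $\R^2$ with $\mathbb{C}$ and let $\gamma(\theta)=2\theta+\frac\pi2(1-\cos\theta)$. Define
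\[
W(re^{i\theta})=re^{i\gamma(\theta)},\qquad H(x+iy)=x+iy(x^2+y^2),\qquad f=|W\circ H-1|^2.
\]
We have $\gamma'\ge2-\pi/2>0$ and $\gamma(\theta+2\pi)=\gamma(\theta)+4\pi$. Hence $W$ is a two-to-one local diffeomorphism of $\mathbb{C}\setminus\{0\}$ onto itself. Being also positively homogeneous of degree one, it is Lipschitz on $\mathbb{C}$. Since $\gamma(0)=0$ and $\gamma(\pi)=3\pi$, it fixes every real number. The map $H$ is a smooth homeomorphism of $\mathbb{C}$ that fixes $0$ and has Jacobian determinant $x^2+3y^2$.

It follows that $f$ is locally Lipschitz and coercive. Away from $0$, the map $W\circ H$ is a local diffeomorphism, so $\nabla f$ vanishes there exactly at the two points where $W\circ H=1$. Both are global minimizers. Near $0$ we have $W(H(z))=x+O(|z|^3)$ for $z=x+iy$. So $f$ is differentiable at $0$ with $\nabla f(0)=(-2,0)\ne0$.
\end{proof}

\subsection{Auxiliary Results}
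\label{app:aux}

In addition to Theorem~\ref{thm:disc}, we use the following published results.
\begin{enumerate}[label=(T\arabic*)]
\item \emph{Topological Poincar\'e theorem.} A compact topological $k$-manifold without boundary that is homotopy equivalent to $S^k$ is homeomorphic to $S^k$. This is classical for $k\le2$. For $k=3$ it follows from \citet{Moise} and the work of Perelman \citep[see][]{MT}. It is due to \citet{Freedman} for $k=4$ and to \citet{Newman} for $k\ge5$.
\item \emph{Generalized Schoenflies theorem} \citep{Brown60}. Let $n\ge2$ and let $e:S^{n-1}\times[-1,1]\to S^n$ be a topological embedding. Then the complement of $e(S^{n-1}\times\{0\})$ has two components, and the closure of each is a cell.
\item \emph{Smooth structures on $\R^n$.} For $n\ne4$, a smooth manifold homeomorphic to $\R^n$ is diffeomorphic to $\R^n$ \citep{Moise,Munkres,Stallings}. Some open subset of $\R^4$ is homeomorphic but not diffeomorphic to $\R^4$ \citep{DF}.
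\item \emph{Vietoris--Begle theorem} \citep[Section~6.9]{Spanier}. A continuous surjection between compact metric spaces whose fibers are all acyclic induces isomorphisms in rational \v{C}ech cohomology.
\item \emph{Danskin's formula} \citep[Theorem~2.1]{Clarke75}. Let $f\in\cC^1(\R^{n_x}\times\R^{n_y})$ and let $C\subset\R^{n_y}$ be nonempty and compact. Then $x\mapsto\max_{y\in C}f(x,y)$ is locally Lipschitz. Its Clarke subdifferential at $x$ is the convex hull of the gradients $\nabla_xf(x,y)$ at the maximizers $y\in C$.
\end{enumerate}

The next lemma is a version of the pseudo-gradient construction of \citet{Chang}.

\begin{lemma}[Descent Field]
\label{lem:field}
Let $f$ be locally Lipschitz and invex, and let $\Omega\subset\{f>f^*\}$ be open. There is a smooth vector field $V$ on $\Omega$ with $\|V\|\le1$ and the following property. For every $x\in\Omega$, there is a $z\in\Omega$ with $\|z-x\|\le1$ and
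\[
\max_{p\in\partial f(x)}\langle p,V(x)\rangle\le-\tfrac12s(z)<0.
\]
\end{lemma}

\begin{proof}
For $z\in\Omega$, let $p_z$ be the element of least norm in $\partial f(z)$. It is nonzero by invexity, and we put $v_z=-p_z/\|p_z\|$. Convexity of $\partial f(z)$ gives $\langle p,v_z\rangle\le-s(z)$ for all $p\in\partial f(z)$. By upper semicontinuity, there is an open ball $N_z\subset\Omega$ about $z$, of radius at most $1$, such that $\langle p,v_z\rangle\le-s(z)/2$ whenever $x\in N_z$ and $p\in\partial f(x)$.

Take a locally finite smooth partition of unity $(\lambda_i)$ on $\Omega$ with $\lambda_i$ supported in some $N_{z_i}$, and set $V=\sum_i\lambda_iv_{z_i}$. Given $x$, let $z$ minimize $s$ among the finitely many $z_i$ with $\lambda_i(x)>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Take $V$ from Lemma~\ref{lem:field} on $\Omega=\{a<f<b\}$. Let $\chi:\R^n\to[0,1]$ be smooth, equal to $1$ on the closed set $\{a'\le f\le b'\}$, and with support contained in $\Omega$. Extended by zero, $\chi V$ is a smooth vector field on $\R^n$ of norm at most $1$. It therefore generates a global smooth flow $\phi_t$. This flow fixes $L^-_a$, and $f$ is nonincreasing along it by \eqref{eq:chain}.

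If $f(x)\le b'$ and $f(\phi_T(x))\ge a'$, then $\chi(\phi_t(x))=1$ for all $t\in[0,T]$. By \eqref{eq:chain} and Lemma~\ref{lem:field},
\[
\frac{d}{dt}f(\phi_t(x))\le-\tfrac12m_{a,b}(\|\phi_t(x)\|+1)\qquad\text{for almost every }t\in[0,T].
\]
Since $t\mapsto f(\phi_t(x))$ is Lipschitz on $[0,T]$, integrating gives \eqref{eq:budget}.
\end{proof}

The last lemma contains smooth versions of two constructions of \citet{Brown60,Brown61}.

\begin{lemma}[Nested Balls]
\label{lem:nested}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $B_1,B_2,\dots\subset\R^n$ be smooth balls with $B_k\subset\inte B_{k+1}$, and let $0<r_1<r_2<\dots$ tend to $R\le\infty$. Then there is a diffeomorphism $\Phi:\bigcup_kB_k\to\B_R$ with $\Phi(B_k)=\cB_{r_k}$ for all $k$.
\item Let $K\subset\R^n$ be smoothly cellular. Then there is a continuous map $h:\R^n\to\R^n$ that is the identity outside a compact set, vanishes on $K$, and takes $\R^n\setminus K$ diffeomorphically onto $\R^n\setminus\{0\}$.
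\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(a)} Choose orientation-preserving diffeomorphisms $\Psi_k:B_k\to\cB_{r_k}$, and put $\Phi_1=\Psi_1$. Suppose that an orientation-preserving diffeomorphism $\Phi_k:B_k\to\cB_{r_k}$ has been constructed. Both $\Phi_k$ and $\Psi_{k+1}|_{B_k}$ embed $B_k$ into the open ball $\B_{r_{k+1}}$ and preserve orientation. By Theorem~\ref{thm:disc}, there is a compactly supported diffeomorphism $\Theta$ of $\B_{r_{k+1}}$ with $\Theta\circ\Psi_{k+1}=\Phi_k$ on $B_k$. Extend $\Theta$ by the identity and set $\Phi_{k+1}=\Theta\circ\Psi_{k+1}$. This is an orientation-preserving diffeomorphism $B_{k+1}\to\cB_{r_{k+1}}$ that extends $\Phi_k$. The common extension of all $\Phi_k$ is the required map.

\emph{(b)} Choose smooth balls with $B_{k+1}\subset\inte B_k$ and $\bigcap_kB_k=K$, starting from a round ball $B_1=\cB_\rho$. We construct diffeomorphisms $h_k$ of $\R^n$ with $h_k(B_k)=\cB_{\rho/k}$, starting from $h_1=\mathrm{id}$. Given $h_k$, both $h_k(B_{k+1})$ and $\cB_{\rho/(k+1)}$ are smooth balls in $\B_{\rho/k}$. By Theorem~\ref{thm:disc}, a diffeomorphism $\Theta$ with compact support in $\B_{\rho/k}$ takes the first onto the second. Put $h_{k+1}=\Theta\circ h_k$.

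For $j\ge k$ we have $h_j=h_k$ outside $B_k$, and hence $h_j(B_k)=\cB_{\rho/k}$. Setting $h=h_k$ on $\R^n\setminus B_k$ therefore defines a diffeomorphism $\R^n\setminus K\to\R^n\setminus\{0\}$ that is the identity outside $B_1$. Its extension by $0$ on $K$ is continuous, because $\|h\|\le\rho/k$ on the neighborhood $B_k$ of $K$.
\end{proof}

\end{document}
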